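# The exact remainder in the minimax risk over truncated ℓ²-balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Dicker (2014) studied the leading term of the minimax risk over sparse truncated ℓ²-balls in the $n$-dimensional Gaussian location model. We determine the total, unnormalized minimax risk up to an error that tends to zero, and we find the exact size of that error. For a ball of integer squared radius $k$, with $1\le k=o(n)$, the total minimax risk equals $n$ times the value of a scalar Bayes problem, minus $\{c_k+o(1)\}\{2/(L\log L)\}^{1/2}$. Here $L=\log(n/k)$, and the explicit constants $c_k$ decrease from 2 to 1. The same formula holds for ℓ⁰-balls. It is attained by a non-separable estimator and by no separable one. Finally, with no sparsity assumption, we show that the scalar problem gives the total minimax risk up to an absolute additive constant, for every dimension and every radius.

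## 1 INTRODUCTION

The minimax risk for a sparse vector observed in Gaussian noise is a standard benchmark for thresholding, penalized and Bayesian estimators. Its leading term is known for ℓ⁰-balls (Donoho et al., 1992) and for ℓᵖ-balls (Donoho and Johnstone, 1994b). Dicker (2014) considered the larger balls defined by the truncated ℓ²-norm, or ℓᵗ-norm,
$$\|\boldsymbol\theta\|_t^2=\sum_{i=1}^n(\theta_i^2\wedge1).$$
If $k\ge1$ is an integer and $k/n\to0$, his main theorem shows that the total minimax risk over $\{\|\boldsymbol\theta\|_t^2\le k\}$ is $\{2+o(1)\}k\log(n/k)$.

For ℓ⁰-balls a second term is also known (Johnstone, 1994; Guo et al., 2022). Its remainder is $o\{k(L\log L)^{1/2}\}$, where $L=\log(n/k)$. The risk is therefore undetermined by an unbounded amount for each nonzero coordinate.

This paper reduces the uncertainty to $o\{(L\log L)^{-1/2}\}$ for all coordinates together. There are three contributions:

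(i) we find the exact asymptotic difference between the $n$-dimensional minimax risk and its scalar Bayes approximation, throughout the sparse range;

(ii) we describe the least favorable scalar prior and use it to construct an estimator that attains this difference;

(iii) we prove that the difference is bounded by an absolute constant, whether or not the ball is sparse.

### 1.1 Overview of the paper

Section 2 introduces the model and the scalar problem. Section 3 states the main theorems and compares them with earlier work. Section 4 constructs the estimator, and Section 5 presents the matching lower bound. Section 6 concludes. All proofs are in the Supplementary Material, which follows the references.

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

We observe $\mathbf x\sim N(\boldsymbol\theta,I_n)$. The normalized risk is $R(\hat{\boldsymbol\theta};\boldsymbol\theta)=n^{-1}E_{\boldsymbol\theta}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2$. Define
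$$B_n^t(\eta)=\{\boldsymbol\theta:\|\boldsymbol\theta\|_t^2\le n\eta\},\qquad B_n^0(\eta)=\{\boldsymbol\theta:\|\boldsymbol\theta\|_0\le n\eta\},$$
and let $r_n^t(\eta)$ and $r_n^0(\eta)$ be the minimax values of $R$ over these sets. Note that $B_n^0(\eta)\subseteq B_n^t(\eta)$.

The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. In scalar calculations $X=\theta+Z$ with $Z\sim N(0,1)$. We write $u\sim v$ if $u/v\to1$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Basic Results for the Scalar Problem

For a prior $\pi$ on $\mathbb R$, let $r(\pi)$ be its Bayes risk and put $\eta_t(\pi)=\int(\theta^2\wedge1)\,d\pi$. Define
$$\rho(\eta)=\sup\{r(\pi):\eta_t(\pi)\le\eta\}.$$
This function is concave and nondecreasing, with $\rho(0)=0$ and $\rho(1)=1$. Soft thresholding at level $s$ has risk at most $e^{-s^2/2}+(1+s^2)(\theta^2\wedge1)$ (Donoho and Johnstone, 1994a; Johnstone, 2013, Chapter 8). Hence $\rho(\eta)=O\{\eta\log(1/\eta)\}$ as $\eta\to0$.

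With $f=\pi*\phi$, the Bayes rule $\delta$ satisfies the standard identities
$$\delta(x)=x+\frac{f'(x)}{f(x)},\qquad \delta'(x)=\operatorname{Var}(\theta\mid x),\qquad r(\pi)=1-\int\frac{f'^2}{f}.$$
The last is due to Brown (1971). The next lemma is the ℓᵗ version of the classical saddle point for sparse priors (Bickel, 1983; Bickel and Collins, 1983).

**Lemma 1.** *Let $0<\eta<1$. There is a symmetric prior $\pi$ with $\eta_t(\pi)=\eta$ and $r(\pi)=\rho(\eta)$. There are also $A\ge0$ and $\Lambda>0$, with $A+\Lambda\eta=\rho(\eta)$, such that the risk $R(\theta)=E_\theta\{\delta(X)-\theta\}^2$ of its Bayes rule satisfies*
$$R(\theta)\le A+\Lambda(\theta^2\wedge1),\quad\text{with equality on }\operatorname{supp}\pi.\tag{1}$$
*Put $\lambda^2=A+\Lambda$, so that $\lambda^2\le1/\eta$. Then*
$$|\delta(x)-x|\le s+\lambda\,\Phi(s)^{-1/2},\qquad x\in\mathbb R,\ s\ge0.\tag{2}$$

Applying $\delta$ to each coordinate and summing (1) gives $r_n^t(\eta)\le\rho(\eta)$.

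## 3 MINIMAX RISK OVER ℓᵗ-BALLS

For integers $k\ge1$, define
$$c_k=2\int_0^1\frac{1-u}{1-u/k}\,du .$$
Thus $c_1=2$, and $c_k=2k\{1+(k-1)\log(1-1/k)\}$ for $k\ge2$. The sequence decreases to 1.

**Theorem 1.** *Let $k=\lfloor n\eta\rfloor$, $\varepsilon=k/n$ and $L=\log(1/\varepsilon)$. As $\eta\to0$, uniformly in $n\ge1/\eta$,*
$$n\,r_n^t(\eta)=n\rho(\varepsilon)+(n\eta-k)-\{c_k+o(1)\}\left(\frac{2}{L\log L}\right)^{1/2},$$
$$n\,r_n^0(\eta)=n\rho(\varepsilon)-\{c_k+o(1)\}\left(\frac{2}{L\log L}\right)^{1/2}.$$

The hypotheses are those of Theorem 1 of Dicker (2014). The leading term is $n\rho(\varepsilon)\sim2kL$. The integer part matters here, because a fractional unit of squared radius adds only its own size to the risk. In particular, the formula $r_n^t(\eta)\sim2\eta\log(1/\eta)$ stated in that paper requires $\lfloor n\eta\rfloor\sim n\eta$.

The sharpest earlier expansion known to us is
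$$n\,r_n^0(k/n)=2kL-\{2+o(1)\}\,k\,(2L\log L)^{1/2}.$$
It comes from Johnstone's (1994) partial expansion of the scalar problem; see Guo et al. (2022, Theorem 6) for an $n$-dimensional treatment. Han (2026) compares the maximal risks of particular posterior means at finer scales, with this expansion as the minimax benchmark.

Donoho et al. (1992) and Donoho and Johnstone (1994b) reduced such minimax problems to scalar ones, up to a factor $1+o(1)$. Theorem 1 evaluates the error of this reduction. It also shows that $r_n^t(k/n)-r_n^0(k/n)=o(1/n)$ whenever $k=o(n)$.

The scalar value has an accurate explicit approximation. Define
$$F_\varepsilon(\mu)=\mu^2E\left[\left\{1+\frac{\varepsilon}{2(1-\varepsilon)}e^{\mu Z+\mu^2/2}\right\}^{-1}\right].$$

**Proposition 1.** *As $\varepsilon\to0$, we have $0\le\rho(\varepsilon)-\varepsilon\sup_{\mu>0}F_\varepsilon(\mu)\le\varepsilon^{2-o(1)}$.*

Consequently, if $k\le n^{1/2-\zeta}$ for a fixed $\zeta>0$, then Theorem 1 holds with $k\sup_\mu F_\varepsilon(\mu)$ in place of $n\rho(\varepsilon)$.

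Our second theorem needs neither a sparsity condition nor a signal strength condition.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $0\le\eta\le1$,*
$$\left|\,n\,r_n^t(\eta)-n\rho(\lfloor n\eta\rfloor/n)\right|\le C.$$

Theorem 1 follows from Propositions 3 and 4 below. Theorem 2 requires one further prior, described at the end of Section 5.

## 4 A NON-SEPARABLE ESTIMATOR

Let $\pi,f,\delta,R$ and $\lambda$ be as in Lemma 1, with radius $\varepsilon$. Define the slack $\sigma(\theta)=\lambda^2-R(\theta)\ge0$.

Mallows (1978) conjectured that the least favorable sparse prior is a geometric lattice, and Johnstone (1994) showed that such priors are asymptotically least favorable. An error in the scalar risk is multiplied by $n$ in Theorem 1, so we need a description of the exact maximizer.

**Proposition 2.** *As $\varepsilon\to0$, we have $\lambda^2\sim2L$. For small $\varepsilon$, the support of $\pi$ is $\{\pm\mu_j:j\ge0\}$, where $\mu_0=0$. The masses $\omega_j=\pi(\{\mu_j\})$ satisfy $\omega_0=1-\varepsilon$, and for all $j\ge0$,*
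$$\lambda-1<\mu_{j+1}-\mu_j\le\lambda+3\log\lambda,\qquad \omega_{j+1}\le e^{-\lambda^2/2}\omega_j.$$
*With $D(\theta)=\min_{j\ge1}\big||\theta|-\mu_j\big|$,*
$$\sigma(\theta)\ge(\lambda/8)\{D(\theta)^2\wedge1\}.\tag{3}$$
*Define $T$ by $P(\theta>0\mid X=T)=1/2$, and put $a=T-\mu_1$. Then $a\to\infty$, $\lambda\phi(a)\to2$, and*
$$q:=\bar\Phi(a)\sim\{2/(L\log L)\}^{1/2}.$$

Thus $q$ is the probability that a least favorable signal crosses the threshold $T$. The ball allows at most $k$ large signals. When unusually many other coordinates cross the threshold, a borderline coordinate should therefore be shrunk more. The following estimator does this.

Let $b=\log\lambda$, $w=b^2/\lambda$, $W=[T-w,T+w]$ and $p(x)=P(\theta\ne0\mid x)$. Define
$$\psi(x)=\operatorname{sign}(x)\,\lambda\,\frac{p(x)\{1-p(x)\}}{1-p(x)/k}\,1\{|x|\in W\},$$
$$h_*(x)=1\{|x|>T\}+\sum_{j\ge2}t_j\,1\{\big||x|-\mu_j\big|\le b\},\qquad h=h_*-\int h_*f,$$
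and put
$$\alpha(\theta)=E_\theta[\{\delta(X)-\theta\}\psi(X)],\qquad\beta(\theta)=E_\theta h(X).$$
The bounded sequence $(t_j)$ is chosen so that
$$\alpha(\mu_j)-c_k\beta(\mu_j)\ \text{ has the same value for all }j\ge1.\tag{4}$$
The estimator is
$$\hat\theta_i=\delta(x_i)-\frac{\psi(x_i)}{k}\sum_{l\ne i}h(x_l).\tag{5}$$

**Proposition 3.** *In the setting of Theorem 1, condition (4) has a solution with $\sup_j|t_j|\to0$, and the estimator (5) satisfies*
$$\sup_{\boldsymbol\theta\in B_n^t(\eta)}nR(\hat{\boldsymbol\theta};\boldsymbol\theta)\le n\rho(\varepsilon)+(n\eta-k)-\{c_k+o(1)\}q.$$

## 5 BAYES RISK AND LOWER BOUNDS

Let $\nu$ be the law of $\theta\sim\pi$ given $\theta\ne0$. Let $\Pi$ be the prior that chooses exactly $k$ coordinates uniformly at random, fills them with independent draws from $\nu$, and sets the rest to zero. It is supported on $B_n^0(\varepsilon)$.

**Proposition 4.** *As $\varepsilon=k/n\to0$, uniformly in $k\ge1$, the total Bayes risk of $\Pi$ is at least $n\rho(\varepsilon)-\{c_k+o(1)\}q$.*

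Each coordinate has law $\pi$ under $\Pi$. A separable estimator, meaning one whose $i$th coordinate depends only on $x_i$, therefore has maximal total risk at least $n\rho(\varepsilon)$ over $B_n^0(\varepsilon)$. For integer $n\eta$, it cannot attain the negative term in Theorem 1.

The comparison of exchangeable and independent priors goes back to Hannan and Robbins (1955). We follow Greenshtein and Ritov (2009) in writing the posterior mean through leave-one-out densities. General bounds for such permutation mixtures are given by Han and Niles-Weed (2024) and Liang and Han (2025). For means in $[-M,M]$, the latter bound the gap between separable and permutation-invariant oracles by $O(M^4\wedge M\log^{3/2}n)$. This diverges at the relevant scale $M\sim\lambda$, so we use the following identity instead.

Let $u_0,u_1$ be positive densities and let $n_0,n_1\ge1$. Take $n_0$ independent draws from $u_0$ and $n_1$ from $u_1$. For $i=0,1$, let $Q_i$ be the density obtained by removing one $u_i$-draw and shuffling the rest. Put
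$$p=\frac{n_1u_1}{n_0u_0+n_1u_1},\qquad V=n_1\int(1-p)u_1=n_0\int p\,u_0.$$
In the experiments defining $Q_0$ and $Q_1$, respectively, set
$$\tilde H=1-\frac1V\sum_{u_1\text{-draws}}\{1-p(x_l)\},\qquad \tilde K=\frac1V\sum_{u_0\text{-draws}}p(x_l)-1.$$
Let $H$ and $K$ be their conditional expectations given the shuffled sample.

**Lemma 2.** *We have $(1-H)Q_0=(1+K)Q_1$ and $\int(Q_0^{1/2}-Q_1^{1/2})^2\le2/V$.*

When $\eta$ is not small, the least favorable prior might charge $0<|\theta|<1$. Fixing the number of nonzero coordinates would then not fix the ℓᵗ-norm. For Theorem 2 we draw one coordinate from each of $n$ quantile strata of $\theta^2\wedge1$, as in Latin hypercube sampling (McKay et al., 1979). The analysis combines Lemma 2 with the "clones" argument that Feldman et al. (2021) used for privacy amplification by shuffling.

## 6 Conclusions

The total minimax risk over a truncated ℓ²-ball is given by a scalar problem up to a bounded error. For sparse balls of integer squared radius, the error tends to zero at an explicit rate with an explicit constant. The estimator (5) uses the radius, and we make no adaptivity claim at this precision. We have not determined whether $n\{\rho(\eta)-r_n^t(\eta)\}$ converges for fixed $\eta$ along integer values of $n\eta$. The analogous expansion for ℓᵖ-balls with $0<p<2$ is also left open.

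# Supplementary Material

## A.1 Proof of Lemma 1

Write $\mathcal I(f)=\int f'^2/f$ and $\iota(y)=1-\rho(1-y)$. The function $\iota$ is convex, and $\iota(0)=0$. If $\eta_t(\pi)\le1-y$, then $y\phi(1)\le f(0)\le\int|f'|\le\mathcal I(f)^{1/2}$. So $\iota(y)>0$ for $y>0$. Normal priors with variance of order $y^{-2}$ give $\iota(y)=O(y^2)$. Hence $\iota$ is not linear on any interval starting at zero.

Put $y=1-\eta$. Take a maximizing sequence of priors, which may be symmetrized because $r$ is concave. Let $\pi$ be a vague subsequential limit, with mass $s$. Then $\int(1-\theta^2)_+\,d\pi\ge y$, so $s\ge y$. The marginal densities and their derivatives converge pointwise, and Fatou's lemma gives
$$s\,\iota(y/s)\le\mathcal I(\pi*\phi)\le\iota(y).$$
If $s<1$, convexity would make $\iota$ linear on $[0,y/s]$. Thus $s=1$, and $\pi$ is a maximizer.

Let $\Lambda$ be a supergradient of $\rho$ at $\eta$, and put $A=\rho(\eta)-\Lambda\eta$. Since $\rho(0)=0$ and $\rho(\eta)<\rho(1)$, we have $A\ge0$ and $\Lambda>0$. Every prior $\pi'$ satisfies $r(\pi')\le A+\Lambda\eta_t(\pi')$, which forces $\eta_t(\pi)=\eta$.

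Now mix $\pi$ with a point mass at $\theta$ of weight $s$, and let $\delta_s$ be the Bayes rule. Then
$$(1-s)\rho(\eta)+sE_\theta(\delta_s-\theta)^2\le(1-s)\rho(\eta)+s\{A+\Lambda(\theta^2\wedge1)\}.$$
As $s\to0$, $\delta_s\to\delta$ pointwise, and Fatou's lemma gives the inequality in (1).

Suppose $x-\delta(x)=d>s\ge0$. Since $\delta$ is nondecreasing, $\lambda^2\ge R(x-s)\ge\Phi(s)(d-s)^2$. The other sign is symmetric, and (2) follows. In particular $R$ is smooth. Integrating (1) against $\pi$ gives equality $\pi$-almost everywhere, and hence on the support. ∎

## A.2 Proof of Proposition 2

Since $R(0)\le A\le\rho(\varepsilon)\to0$, we have $\delta(X)\to0$ in probability under each fixed $\theta$. Fatou's lemma gives $\liminf\lambda^2\ge\theta^2$ for every $\theta$, so $\lambda\to\infty$.

In Sections A.2–A.6, $\varepsilon$ is small and all error terms are uniform in $n$, $k$, $j$ and the parameter. The symbol $\tau$ denotes any quantity that is $O(\lambda^{-N})$ for every fixed $N$. Recall that $b=\log\lambda$ and $w=b^2/\lambda$. Thus $\bar\Phi(b-1)=\tau$ and $e^{-(\lambda-1)w}=\tau$.

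By (2),
$$|\delta(x)-x|\le\lambda+b+1.\tag{6}$$
We also have $E\{e^{s(\theta-x)}\mid x\}=e^{s^2/2}f(x+s)/f(x)$. Taking $s=\pm1/\lambda$ and using (6) yields
$$\delta'(x)\le E\{(\theta-x)^2\mid x\}=O(\lambda^2).\tag{7}$$
Jensen's inequality in the same identity yields
$$\log f(x+s)\ge\log f(x)+s\{\delta(x)-x\}-s^2/2.\tag{8}$$

**Step 1: an upper bound for $\delta$.** We claim that
$$\delta(x)\le x+b+2,\qquad x\ge0.\tag{9}$$
Suppose that $g=\delta(x)-x>b+2$. Let $y$ maximize $f$ on $[x,\infty)$. Then $y>x$, $\delta(y)=y$ and $\delta'(y)\le1$. By (8), $f(y)\ge f(x)e^{g^2/2}$, and $f(z)\ge f(y)e^{-(z-y)^2/2}$ for all $z$. Hence $y-x\ge g$.

The posterior at $y$ has mean $y$ and variance at most 1. So there is a support point $\theta$ with $|\theta-y|\le1$. It exceeds 1, so $R(\theta)=\lambda^2$. There must be a $z$ with $|z-\theta|\le b$ and $|\delta(z)-z|\ge\lambda/2$, since otherwise $R(\theta)\le(\lambda/2+b)^2+\tau$. For one choice of sign, (8) gives
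$$\log f(z\pm1)\ge\log f(y)-(b+1)^2/2+(\lambda-1)/2>\log f(y).$$
But $z\pm1\ge y-b-2>x$, which contradicts the choice of $y$.

**Step 2: the support near zero.** The rule $\delta$ is odd and nondecreasing. So (9) gives $|\delta(X)-\theta|\le\max(|\theta|,|Z|+b+2)$, and
$$R(\theta)\le\theta^2+O(b^2).\tag{10}$$
Thus $\sigma\ge\lambda$ on $[0,\lambda-1]$, and $[1,\lambda-1]$ contains no support point.

Differentiating the normal density and using $|\delta(x)|\le|x|+b+2$ gives $R''=O(b^2)$ on $[-1,1]$. Since $\Lambda\ge\lambda^2-1$, the even function $R(\theta)-\Lambda\theta^2$ is strictly concave there. By (1), only 0 can be a support point in $[-1,1]$. Hence $\omega_0=1-\varepsilon$ and
$$\rho(\varepsilon)=(1-\varepsilon)R(0)+\varepsilon\lambda^2.\tag{11}$$

**Step 3: induction along the support.** The induction hypothesis has three parts:

- $\mu_j\ge0$ is a support point;
- $(\mu_j,\mu_j+\lambda-1]$ contains no support point;
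- $\delta(x)\ge\mu_j-e^{-\lambda/2}$ for $x\ge\mu_j+2b$.

It holds for $\mu_0=0$. Assume it for $j$. Within this step, translate $x$, $\theta$ and $\delta$ so that $\mu_j$ becomes 0.

By (6), $\delta$ is unbounded above, so there is a least positive support point $d>\lambda-1$. Let $m_+(x)$ and $m_-(x)$ be the posterior means given $\theta>0$ and given $\theta\le0$. Both are nondecreasing. The log odds of $\{\theta>0\}$ have derivative $m_+-m_-\ge d$, and so they vanish at a unique point $T_j$.

By (7), $m_\pm(T_j)-T_j=O(\lambda)$. Since $m_-\le0<d\le m_+$, each of $m_\pm(T_j)$ and $d$ is $O(\lambda)$. Therefore, for $s\ge0$,
$$\delta(T_j-s)\le E(\theta_+\mid T_j-s)\le C\lambda e^{-(\lambda-1)s},\qquad\delta(T_j+s)\ge d-C\lambda e^{-(\lambda-1)s}.\tag{12}$$
Take $s=1$. Then (6) gives $T_j\le\lambda+b+3$, and (9) gives $d\le T_j+b+4$. The bound (9) applies because, in the original coordinates, $\delta$ is positive at the point in question. Consequently
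$$|T_j-\lambda|\le2b,\qquad d\le\lambda+3b,\qquad\delta(x)\ge d-e^{-\lambda/2}\ \text{ for }x\ge d+2b.\tag{13}$$

Let $\theta\in I=[\lambda-1,\lambda+7b]$ and put $u=T_j-\theta$, so $|u|\le9b$. By (6) and (7), the event $|X-T_j|>10b$ contributes $\tau$ to each expectation below. The induction hypothesis, (9) and (12) show that
$$\delta=\tau\ \text{ on }[T_j-10b,T_j-w],\qquad\delta=\lambda+O(b)\ \text{ on }[T_j+w,T_j+10b].$$
Between these intervals, $\phi(x-\theta)\sim\phi(u)$. Also $\bar\Phi(u\pm w)\sim\bar\Phi(u)$. Since $R(\theta)=\theta^2-E_\theta\{\delta(2\theta-\delta)\}$, we obtain
$$E_\theta\delta=\{1+o(1)\}\lambda\bar\Phi(u)+\tau,\qquad R(\theta)=\theta^2-\{1+o(1)\}\lambda^2\bar\Phi(u)+\tau.\tag{14}$$

Direct differentiation gives
$$R'=2(\theta-E_\theta\delta)-2E_\theta\{(\theta-\delta)\delta'\},\qquad R''=2-4E_\theta\delta'-2E_\theta\{Z(\theta-\delta)\delta'\}.$$
Over $[T_j-w,T_j+w]$, both $\int(\theta-\delta)\delta'\,dx$ and $\int|\theta-\delta|\delta'\,dx$ are asymptotic to $\lambda^2/2$. The second integral is $\tau$ over $[T_j-10b,T_j-w]$ and $O(b^2)$ over $[T_j+w,T_j+10b]$. If $u\ge2$, then $\phi(x-\theta)\le\phi(u)$ on the last interval. So for $u\ge2$,
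$$R'=\{2+o(1)\}\lambda\Phi(u)-\{1+o(1)\}\lambda^2\phi(u),\qquad R''\le3-\{1+o(1)\}\lambda^2u\phi(u).\tag{15}$$

Divide $I$ from left to right into three intervals.

- Where $u\ge2$ and $\lambda\phi(u)\le1$, we have $R'\ge\lambda/2$.
- Where $u\ge2$ and $\lambda\phi(u)\ge1$, we have $R''\le-\lambda$.
- Where $u\le2$, (14) gives $R\le0.99\lambda^2$.

The point $d$ is interior to $I$, and $R(d)=\lambda^2$ is the global maximum. By (15), $a_j=T_j-d$ satisfies $a_j\to\infty$ and $\lambda\phi(a_j)\to2$. So $d$ lies in the middle interval. Integrating the derivative bounds gives $\sigma(\theta)\ge(\lambda/8)\{(\theta-d)^2\wedge1\}$ on $I$.

For $d+4b\le\theta\le d+\lambda-1$, (9) and (13) give
$$R(\theta)\le(\theta-d)^2+O(b^2)\le\lambda^2-\lambda.$$
Since $[d,d+4b]\subseteq I$, the induction hypothesis holds for $\mu_{j+1}=\mu_j+d$. None of the error terms depends on $j$. This proves the description of the support and (3).

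**Step 4: the masses.** In the coordinates of Step 3, $E(\theta_+\mid T_j-1)=\tau$ and $\delta(T_j-1)=\tau$. Hence $E(|\theta|\mid T_j-1)=\tau$. The atoms are more than $\lambda-1$ apart, so the atom at 0 has posterior probability at least $1/2$. Thus $\omega_{j+1}\phi(a_j-1)\le\omega_j\phi(d+a_j-1)$, and
$$\omega_{j+1}/\omega_j\le\exp\{-d^2/2-(a_j-1)d\}\le e^{-\lambda^2/2}.$$
In particular $\omega_1\sim\varepsilon/2$. The equation defining $T=T_0$ now gives
$$\phi(T)\sim\varepsilon\phi(a)/2\sim\varepsilon/\lambda.\tag{16}$$
Hence $\lambda^2\sim2L$ and $\varepsilon=\tau$. Finally, $a^2\sim2\log\lambda\sim\log L$ and $q\sim\phi(a)/a\sim2/(\lambda a)$. ∎

## A.3 Estimates at the threshold, and proof of Proposition 1

Let $f_\nu=\nu*\phi$, and let $E_\nu$ denote expectation under $f_\nu$. Put $m(x)=E(\theta\mid x,\theta\ne0)$. Then $\delta=mp$ and $p'=mp(1-p)$. The function $p$ is even and increases on $[0,\infty)$.

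For $x\ge0$, we have $P(\theta>0\mid x)\le p(x)\le2P(\theta>0\mid x)$. Hence $p(T-w)=\tau$, $p(T)\ge1/2$ and $1-p(T+w)=\tau$. On $W$, Proposition 2 gives $m=\mu_1+\tau$ and $f_\nu\sim1/\lambda$. Everywhere, $|m|f_\nu\le\int|\theta|\,d\nu=O(\lambda)$.

The substitution $u=p(x)$ now shows that, uniformly over measurable $G$ with $|G|\le1$,
$$E_\nu\{m^2p(1-p)G(p)\}=2\int_0^1G(u)\,du+o(1),\tag{17}$$
$$E_\theta\big[\lambda^2p(1-p)G(p)\,1\{|X|\in W\}\big]=2\int_0^1G(u)\,du+o(1).\tag{18}$$
Formula (18) holds when $\big||\theta|-\mu_1\big|\le\lambda^{-1/8}$, and also with $E_\nu$ in place of $E_\theta$. In addition,
$$E_\nu p\sim q,\qquad E_\nu\{p(1-p)\}=O(\lambda^{-2})=o(q).\tag{19}$$

**Proof of Proposition 1.** Consider the prior with mass $1-\varepsilon$ at 0 and mass $\varepsilon/2$ at each of $\pm\mu$. Its Bayes risk is $\varepsilon\mu(\mu-E_\mu\delta_\mu)$, where $\delta_\mu$ is its Bayes rule. This rule is at most $\mu P(\theta=\mu\mid x,\theta\ge0)$. So the Bayes risk is at least $\varepsilon F_\varepsilon(\mu)$, which proves the first inequality.

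For the second, write $\rho(\varepsilon)=2\sum_{j\ge1}\omega_j\mu_j(\mu_j-E_{\mu_j}\delta)$. The terms with $j\ge2$ sum to $O(\varepsilon\lambda^2e^{-\lambda^2/2})$. For $j=1$, use
$$\mu_1-\delta(x)\le\mu_1P(\theta=0\mid x)+2\sum_{j\ge1}\mu_jP(\theta=-\mu_j\mid x).$$
We have $E_{\mu_1}P(\theta=-\mu_j\mid X)\le(\omega_j/\omega_0)e^{-\mu_1\mu_j}$, so the last sum contributes $O(\varepsilon^2\lambda^2)$ to $\rho(\varepsilon)$. Since $2\omega_1\le\varepsilon$,
$$2\omega_1P(\theta=0\mid x)\le\frac{2\omega_1}{1+(\omega_1/\omega_0)e^{\mu_1x-\mu_1^2/2}}\le\frac{\varepsilon}{1+\{\varepsilon/(2\omega_0)\}e^{\mu_1x-\mu_1^2/2}}.$$
The remaining term is therefore at most $\varepsilon F_\varepsilon(\mu_1)$. The result follows from $\lambda^2\sim2L$. ∎

## A.4 Proof of Proposition 3

**Step 1: scalar estimates.** Put $\gamma(\theta)=E_\theta\psi^2$ and $v(\theta)=\operatorname{Var}_\theta h$. The functions $\alpha,\beta,\gamma,v$ are even. Since $|\psi|\le\lambda$ and $W$ has length $2b^2/\lambda$, (6) gives
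$$|\alpha(\theta)|+|\alpha'(\theta)|+\gamma(\theta)\le Cb^3\lambda\,\phi(T-|\theta|)+\tau.\tag{20}$$

Call $\theta$ *type 1* if $|\theta|$ is within $\lambda^{-1/8}$ of $\mu_1$. Call it *type 2* if $|\theta|$ is that close to some $\mu_j$ with $j\ge2$, and *type 3* otherwise. Define
$$g_0=2\int_0^1\frac{(1-u)^2}{(1-u/k)^2}\,du,\qquad g_1=2\int_0^1\frac{u(1-u)}{(1-u/k)^2}\,du\quad(k\ge2),$$
where for $k=1$ we keep the formula for $g_0$ and set $g_1=0$. Since $g_1/k\le2/3$ and $c_k\ge1$,
$$g_0+(1-1/k)g_1=c_k,\qquad g_0+g_1\le5c_k/3.\tag{21}$$

For positive $\theta$ of type 1, we have $\delta-\theta=-\lambda(1-p)+O(b)$ on $W$, and $E_\theta|\psi|=O(w)$. So (18) gives $\alpha(\theta)=-c_k+o(1)$. It also gives $\gamma(\theta)=g_1+o(1)$ when $k\ge2$. When $k=1$, (20) gives $\gamma(\theta)=O(b^3)$. For type 2, both $\alpha$ and $\gamma$ are $\tau$.

For type 3, we claim that
$$1+|\alpha(\theta)|+\gamma(\theta)=o\{\sigma(\theta)\}.\tag{22}$$
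If $\phi(T-|\theta|)\le\lambda^{-1/2}$, this follows from (20), because (3) gives $\sigma\ge\lambda^{3/4}/8$. Otherwise $\big|T-|\theta|\big|\le b^{1/2}$, so $\mu_1\le|\theta|\le\lambda+3b$. Then (14) gives $\sigma\ge c\lambda^{3/2}/b$, while the left side of (22) is $O(b^3\lambda)$.

**Step 2: solving (4).** The equations are
$$\beta(\mu_j)-\beta(\mu_1)=\{\alpha(\mu_j)-\alpha(\mu_1)\}/c_k,\qquad j\ge2.$$
When all $t_j$ vanish, both sides equal $1+o(1)$. The left side is an affine function of $(t_j)\in\ell^\infty$. Its linear part differs from the identity by $\tau$ in operator norm, because the intervals $[\mu_j-b,\mu_j+b]$ are disjoint and $P(|Z|>b)=\tau$. A Neumann series gives a solution with $\sup_j|t_j|=o(1)$.

Thus $0\le h_*\le2\cdot1\{|x|>T\}$. Since $f=\varepsilon f_\nu/p\le2\varepsilon f_\nu$ on $\{|x|>T\}$, we have $\int h_*f=O(\varepsilon q)$. It follows that:

- $\beta\ge-C\varepsilon q$ everywhere, and $\beta$, $\beta'$ and $v$ are bounded;
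- for type 1, $\beta\sim q$ and $v\le\{1+o(1)\}q$;
- for type 2, $\beta=1+o(1)$ and $v=\tau$.

Because $\delta$ is the posterior mean, $\int\alpha\,d\pi=0$. By construction, $\int\beta\,d\pi=0$. Together with (16) and (18), these facts give
$$\alpha(0)=O(\varepsilon),\quad\beta(0)=O(\varepsilon q),\quad v(0)=O(\varepsilon/\lambda^2),\quad(n-k)\gamma(0)=k\{g_0+o(1)\}.\tag{23}$$
The last identity uses $(1-\varepsilon)\phi=\varepsilon f_\nu(1-p)/p$.

The functions $\delta$, $\psi$ and $h_*$ are $\tau$ on $\{|x|\le T-w\}$, and they are $O(\lambda+|x|)$ everywhere. Hence the even functions $R(\theta)-\theta^2$, $\alpha$, $\beta$, $\gamma$ and $v$ have second derivative $\tau$ on $[-1,1]$. Each therefore differs from its value at 0 by $\tau\theta^2$ on that interval.

**Step 3: decomposition of the risk.** Fix $\boldsymbol\theta\in B_n^t(\eta)$, and let $S$ index its $k$ largest coordinates in absolute value. Let $N_1,N_2,N_3$ count the types in $S$. Put
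$$\Sigma=\sum_{i\in S}\sigma(\theta_i),\qquad U=\sum_{i\notin S}\theta_i^2.$$
All coordinates outside $S$ have $|\theta_i|<1$, so $U\le2k$. By (10), at most $2\Sigma/\lambda^2$ coordinates in $S$ have $|\theta_i|<1$. Hence $U\le n\eta-k+2\Sigma/\lambda^2$, and in particular $\tau U=o(q+\Sigma)$. By (11),
$$\sum_iR(\theta_i)\le n\rho(\varepsilon)+(n\eta-k)-\Sigma+o(q+\Sigma).\tag{24}$$

Write $\alpha_i=\alpha(\theta_i)$, and similarly for the other functions. Put $B=\sum_i\beta_i$ and $\bar v=\sum_iv_i$. By independence, the total risk of (5) equals $\sum_iR(\theta_i)+\Delta_1+\Delta_2+\Delta_3$, where
$$\Delta_1=-\frac{2B}{k}\sum_i\alpha_i,\qquad\Delta_2=\frac2k\sum_i\alpha_i\beta_i,\qquad\Delta_3=\frac1{k^2}\sum_i\gamma_i\{(B-\beta_i)^2+\bar v-v_i\}.$$
Steps 1 and 2 give
$$|B|+\bar v=O(k),\quad N_3=o(\Sigma),\quad\bar v\le kq+o(kq+\Sigma),\quad N_2\le2|B|+O(kq).\tag{25}$$
Put $\mathcal E=q+\Sigma+B^2/k$. We bound each $\Delta_i$ up to $o(\mathcal E)$.

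**Step 4: the term $\Delta_1$.** Let $\kappa$ be the common value in (4), and put $e=\alpha-c_k\beta-\kappa$. For types 1 and 2, (3) and (20) give $|e|\le Cb^3D=o(\sigma^{1/2})$. For type 3, (22) gives $|e|=o(\sigma)$.

The identity $\int(\alpha-c_k\beta)\,d\pi=0$ says exactly that $k\kappa+(n-k)\{\alpha(0)-c_k\beta(0)\}=0$. Therefore, by Cauchy–Schwarz,
$$\sum_i\alpha_i-c_kB=\sum_{i\in S}e(\theta_i)+\tau U=o\{(k\Sigma)^{1/2}+\Sigma+q\}.$$
Since $|B|=O(k)$, we conclude that $\Delta_1=-2c_kB^2/k+o(\mathcal E)$.

**Step 5: the term $\Delta_2$.** Type 1 contributes $-\{2c_k+o(1)\}qN_1/k$, and type 3 contributes $o(\Sigma)$. Type 2 and the coordinates outside $S$ contribute $\tau$. By (25),
$$q(k-N_1)/k\le2q|B|/k+o(q+\Sigma)\le q^{1/2}B^2/k+q^{3/2}+o(q+\Sigma).$$
Hence $\Delta_2=-2c_kq+o(\mathcal E)$.

**Step 6: the term $\Delta_3$.** By (22) and (25), type 3 contributes $o(\Sigma)$. Type 2 contributes $\tau(1+B^2/k)$. For all other coordinates $\beta_i=O(q)$, so $(B-\beta_i)^2\le1.05B^2+O(q^2)$. By (23) and (25), the coordinates outside $S$ contribute at most
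$$g_0(1.05B^2/k+q)+o(\mathcal E).$$
If $k\ge2$, type 1 coordinates have $\bar v-v_i\le(k-1)q+o(kq+\Sigma)$. They therefore contribute at most
$$g_1\{1.05B^2/k+(1-1/k)q\}+o(\mathcal E).$$
If $k=1$ and the single index $i\in S$ has type 1, then (23) gives $B-\beta_i=O(q)$ and $\bar v-v_i=O(\lambda^{-2})$. Its contribution is $O\{b^3(q^2+\lambda^{-2})\}=o(q)$.

In all cases, (21) gives $\Delta_3\le1.75\,c_kB^2/k+c_kq+o(\mathcal E)$.

Adding the three bounds to (24) shows that the total risk is at most
$$n\rho(\varepsilon)+(n\eta-k)-c_kq-\Sigma-\frac{c_kB^2}{4k}+o(\mathcal E).$$
The terms $-\Sigma$ and $-c_kB^2/(4k)$ absorb the corresponding parts of $o(\mathcal E)$. ∎

## A.5 Proofs of Lemma 2 and Proposition 4

**Proof of Lemma 2.** Consider $n_0-1$ draws from $u_0$, $n_1-1$ draws from $u_1$, and one draw from the density $n_1(1-p)u_1/V=n_0pu_0/V$. By exchangeability, both $(1-H)Q_0$ and $(1+K)Q_1$ are the density of this sample after shuffling. Hence
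$$Q_0-Q_1=HQ_0+KQ_1.$$
The variables $\tilde H$ and $\tilde K$ have mean zero and variance at most $1/V$. By Cauchy–Schwarz and Jensen's inequality,
$$\int(Q_0^{1/2}-Q_1^{1/2})^2\le\int\frac{(Q_0-Q_1)^2}{Q_0+Q_1}\le\int H^2Q_0+\int K^2Q_1\le\frac2V.\qquad∎$$

**Proof of Proposition 4.** Apply Lemma 2 with $(u_0,n_0)=(\phi,n-k)$ and $(u_1,n_1)=(f_\nu,k)$. The two definitions of $p$ then agree.

Under $\Pi$, the data have density $f(x_1)\{pQ_1+(1-p)Q_0\}$. Here $p$ is evaluated at $x_1$, and the $Q_i$ are evaluated at the remaining coordinates. The posterior mean of $\theta_1$ is $mpQ_1/\{pQ_1+(1-p)Q_0\}$. The separable rule $\delta=mp$ has average total risk $n\rho(\varepsilon)$. By orthogonality and $nfp=kf_\nu$, the Bayes risk of $\Pi$ is $n\rho(\varepsilon)-\Gamma$, where
$$\Gamma=kE_\nu\{m^2p(1-p)^2J(p)\},\qquad J(u)=\int\frac{(Q_0-Q_1)^2}{uQ_1+(1-u)Q_0}.\tag{26}$$

*Moments.* Put $\bar p=E_\nu p\sim q$, so that $V=k(1-\bar p)$. Then $\tilde H$ is the average of $k$ independent copies of $Y=\{p(X)-\bar p\}/(1-\bar p)$, where $X\sim f_\nu$. We have $|Y|\le1$, $EY=0$ and $EY^2\le\{1+o(1)\}q$. By (19), $E\{Y^2(1-Y)^2\}=o(q)$. Hence
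$$E\{\tilde H^2(\tilde H-1/k)^2\}=k^{-4}\big[kE\{Y^2(1-Y)^2\}+3k(k-1)(EY^2)^2\big]=o(q/k).$$
Using Cauchy–Schwarz for the second bound, we obtain
$$E\tilde H^2\le\{1+o(1)\}q/k,\qquad E\{\tilde H^2|\tilde H-1/k|\}=o(q/k).\tag{27}$$

Next, $1+\tilde K$ is a sum of independent nonnegative terms. Their second moments add to $kE_\nu\{p(1-p)\}/V^2\le C/(k\lambda^2)$. Jensen's inequality and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give $\int e^{-sK}Q_1\le\exp\{Cs^2/(k\lambda^2)\}$ for $s\ge0$. Thus
$$\int K^2Q_1\le\frac{C}{k\lambda^2}=o(q/k),\qquad Q_1(K<-1/2)\le e^{-ck\lambda^2}.\tag{28}$$

*A bound for all $u$.* We have $(Q_0-Q_1)^2\le2H^2Q_0^2+2K^2Q_1^2$. Where $K\ge-1/2$, Lemma 2 gives $Q_1\le4Q_0$. Elsewhere $K^2\le1$. Therefore
$$J(u)\le\frac{Cq}{k(1-u)}+\frac{2e^{-ck\lambda^2}}{u},\qquad0<u<1.\tag{29}$$

*A sharp bound away from 0 and 1.* Fix $0<\zeta<\xi<1/2$, and let $u\in[\xi,1-\xi]$. Where $|K|Q_1>\zeta|H|Q_0$, the integrand of $J(u)$ is at most $(1+1/\zeta)^2K^2Q_1/\xi$. By (28), this set contributes $o(q/k)$.

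On its complement, the numerator is at most $(1+\zeta)^2H^2Q_0^2$, and the denominator is
$$(1-uH)Q_0-uKQ_1\ge(1-\zeta/\xi)(1-uH)Q_0.$$
The function $z^2/(1-uz)$ is convex on $[-1,1]$. So Jensen's inequality and (27) give
$$\int\frac{H^2Q_0}{1-uH}\le E\frac{\tilde H^2}{1-u\tilde H}\le\frac{E\tilde H^2}{1-u/k}+\frac{E\{\tilde H^2|\tilde H-1/k|\}}{\xi^2}\le\frac{\{1+o(1)\}q}{k-u}.$$
Since $\zeta$ is arbitrary, $J(u)\le\{1+o(1)\}q/(k-u)$ uniformly on $[\xi,1-\xi]$.

Use this bound in (26) where $p\in[\xi,1-\xi]$, and use (29) elsewhere. The last term of (29) contributes at most $2ke^{-ck\lambda^2}E_\nu m^2$. This is $\tau$, because $E_\nu m^2\le\int\theta^2d\nu=O(\lambda^2)$. By (17),
$$\Gamma\le q\{c_k+C\xi+o(1)\}.$$
Finally let $\xi\to0$. ∎

## A.6 Proof of Theorem 1

Proposition 3 gives the upper bound for $r_n^t(\eta)$. Since $B_n^0(\eta)=B_n^0(\varepsilon)\subseteq B_n^t(\varepsilon)$, it also gives the upper bound for $r_n^0(\eta)$. Proposition 4 gives the lower bound for $r_n^0(\eta)$.

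It remains to add the fractional term to the lower bound for $r_n^t(\eta)$. Reserve $n'=\lceil\varepsilon^{-1/2}\rceil$ coordinates. As $n\ge1/\varepsilon$, we have $n'/n\to0$ and $\varepsilon':=k/(n-n')\sim\varepsilon$.

On the reserved coordinates, use independent equiprobable values $\pm s$, where $s^2=(n\eta-k)/n'$. Each has Bayes risk $s^2-E\{s\tanh(sX)\}^2\ge s^2-2s^4$. Their total Bayes risk is at least $n\eta-k-2/n'$.

On the other coordinates, independently, use the prior of Proposition 4 with $k$ nonzero entries. The product prior is supported on $B_n^t(\eta)$, and the two Bayes risks add. Moreover,
$$(n-n')\rho(\varepsilon')\ge n\rho(\varepsilon)-n'\rho(\varepsilon')=n\rho(\varepsilon)-O(\varepsilon^{1/2}L).$$
Both $1/n'$ and $\varepsilon^{1/2}L$ are $o(q)$. The asymptotic formula for $q$ in Proposition 2 completes the proof. ∎

## A.7 Proof of Theorem 2

If $n\eta<1$, the zero estimator has total risk less than 1. If $1/n\le\eta\le\eta_0$, where $\eta_0$ is a small absolute constant, Theorem 1 applies. Bounded $n$ is trivial, so assume that $\eta>\eta_0$ and $n\ge2/\eta_0$.

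Put $\eta'=\eta-1/n\ge\eta_0/2$. By concavity, $\rho$ is Lipschitz on $[\eta_0/2,1]$. Since $r_n^t(\eta)\le\rho(\eta)$, it suffices to prove that $n\,r_n^t(\eta)\ge n\rho(\eta')-C$. Take $\pi$, $f$, $\delta$ and $\lambda$ from Lemma 1 at radius $\eta'$. Now $\lambda\le C$.

**Step 1: the prior.** Let $y=\pi(|\theta|<1)$. Then $y\ge1-\eta'\ge1/n$, and $y<1$ by (2). Let $\pi_*$ be the law of $\theta$ given $|\theta|\ge1$, and put $f_*=\pi_**\phi$.

Generate $\theta\sim\pi$ from a uniform variable $U$ as follows. If $U\le y$, take the $U$-quantile of $|\theta|$ with a random sign. If $U>y$, take an independent draw from $\pi_*$. Let $\pi_j$ be the law of $\theta$ given $\lceil nU\rceil=j$, with marginal density $f_j$ and Bayes rule $\delta_j$.

Draw one value independently from each stratum $\pi_1,\dots,\pi_n$, and shuffle them. The variable $\theta^2\wedge1$ is a nondecreasing function of $U$ with values in $[0,1]$. Hence $\|\boldsymbol\theta\|_t^2\le n\eta'+1=n\eta$ almost surely. Each coordinate has law $\pi$, so the Bayes risk is $n\rho(\eta')-\Gamma$, where
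$$\Gamma=nE\{E(\theta_1\mid\mathbf x)-\delta(x_1)\}^2.$$

**Step 2: reduction to leave-one-out densities.** In this proof, $Q_j$ is the density of the shuffled observations with stratum $j$ omitted. Let $\mathcal H^2=\max_{j,l}\int(Q_j^{1/2}-Q_l^{1/2})^2$. At $x_1$, put
$$w_j=\frac{f_j}{nf},\qquad d_j=\delta_j-\delta,\qquad\bar Q=\sum_jw_jQ_j.$$
The data have density $f\bar Q$. Since $\sum_jw_jd_j=0$,
$$E(\theta_1\mid\mathbf x)-\delta(x_1)=\sum_jw_jd_j(Q_j-\bar Q)/\bar Q.$$
By Cauchy–Schwarz and $\sum_jw_j(Q_j^{1/2}+\bar Q^{1/2})^2\le4\bar Q$,
$$\Big\{\sum_jw_jd_j(Q_j-\bar Q)\Big\}^2\Big/\bar Q\le4\sum_jw_jd_j^2(Q_j^{1/2}-\bar Q^{1/2})^2.$$
Integrating, and using convexity of the squared Hellinger distance, gives
$$\Gamma\le4n\mathcal H^2E\{\delta_{\lceil nU\rceil}(X)-\delta(X)\}^2.$$

By Jensen's inequality, the last expectation is at most $E\{M_U-\delta(X)\}^2$, where $M_U=E(\theta\mid U,X)$. Let $(U',\theta')$ be a conditionally independent copy of $(U,\theta)$ given $X$. Then $M_U=M_{U'}$ when $U$ and $U'$ both exceed $y$. So
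$$E(M_U-\delta)^2=\tfrac12E(M_U-M_{U'})^2\le E\big[1\{|\theta|<1\}(\theta-\theta')^2\big]=\int_{|\theta|<1}\{R(\theta)+E_\theta\delta'\}\,d\pi.$$
Here $R\le\lambda^2$ and $E_\theta\delta'=E_\theta\{Z(\delta-\theta)\}\le\lambda$. Thus $\Gamma\le Cny\mathcal H^2$, and it remains to show that $\mathcal H^2\le C/(ny)$.

**Step 3: the Hellinger bound.** Fix $j\ne l$. For a density $u$, let $Q^u$ be the shuffled law of one draw from $u$ and one observation from each of the other $n-2$ strata. Define the density
$$g(x)=\phi(|x|+1)/z_0,\qquad z_0=2\bar\Phi(1).$$
Every $f_i$ is a mixture of $f_*$ and the densities $\phi(\cdot-\theta)$ with $|\theta|<1$. By convexity and the triangle inequality, it suffices to bound the squared Hellinger distance between $Q^u$ and $Q^g$ by $C/(ny)$ for these choices of $u$.

Among the $n-2$ common strata, let $M_0$ be the number supported in $(-1,1)$, and let $M_1$ be the number equal to $\pi_*$. Since $M_0\ge ny-3$ and $M_1\ge n(1-y)-3$,
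$$ny/3\le M_0+1\le2ny,\qquad M_1+1\ge n(1-y)/3.$$
Each of the first $M_0$ strata has $f_i\ge z_0g$. Its observation can therefore be generated from $g$ with probability $z_0$, and from a remainder density otherwise. Let $N\sim\mathrm{Bin}(M_0,z_0)$ count the draws from $g$. Then $E(N+1)^{-1}\le C/(ny)$.

Condition on these choices. By convexity, it is enough to prove the conditional bound $C/(N+1)$. Appending common independent draws and shuffling cannot increase the Hellinger distance, so we may discard any common draws.

If $u=\phi(\cdot-\theta)$ with $|\theta|<1$, keep only the $N$ common draws from $g$. The $\chi^2$ divergence of the resulting shuffled law from $g^{\otimes(N+1)}$ is
$$\frac{\int u^2/g-1}{N+1}\le\frac{C}{N+1},$$
and this bounds the squared Hellinger distance.

If $u=f_*$, keep also the $M_1$ common draws from $f_*$. Lemma 2 gives the bound $2/V$, where
$$V\ge\tfrac12\int\min\{(M_1+1)f_*,\,(N+1)g\}.$$
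By (2), $\delta(x)\ge2$ for $x\ge2\lambda+2$. For such $x$,
$$\frac{d}{dx}\log P(|\theta|<1\mid x)=E(\theta\mid x,|\theta|<1)-\delta(x)\le-1.$$
Hence for $x\ge2\lambda+3$ we have $P(|\theta|<1\mid x)\le1/2$, which implies $(1-y)f_*\ge yz_0g$. On this half-line,
$$(M_1+1)f_*\ge nyz_0g/3\ge c(N+1)g.$$
Since $\lambda\le C$, we obtain $V\ge c(N+1)$. Thus $\mathcal H^2\le C/(ny)$ and $\Gamma\le C$. ∎
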